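# Compressing Infinite Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** An infinitized sample compression scheme compresses every realizable sample, finite or infinite, to a message of bounded size. Attias, Hanneke and Ramaswami asked which concept classes have one. We approach this question by a reduction to ordinary sample compression. Suppose that a class with countably many labels has a scheme of size $k$ for finite samples. (1) If the class is countable, it has an infinitized scheme of size $k+2$. (2) If the domain has cardinality at most $\aleph_n$, the class has an infinitized scheme exactly when some online learner errs finitely often on every sequence labeled by a concept, and then size $k+n+2$ suffices. (3) If the class has a Borel parametrization, such a learner exists exactly when there is no infinite Littlestone tree all of whose *infinite* branches are realized. Consequently, if $2^{\aleph_0}<\aleph_\omega$, a Borel-parametrized binary class has an infinitized scheme if and only if its VC dimension $d$ is finite and it has no such tree, and then size $O(d^2\log^2 d)$ suffices. We also show that, without a definability assumption, compressibility of every countable restriction does not imply compressibility of the class, even at VC dimension one.

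## 1 Introduction

A sample compression scheme (Littlestone and Warmuth, 1986) replaces a labeled sample by a few of its examples and a few bits, from which all its labels can be recovered. For finite samples and binary labels, a bounded scheme exists if and only if the VC dimension $d$ is finite (Moran and Yehudayoff, 2016). Size $O(d^2\log^2d)$ is achievable (Cai et al., 2026), and size $O(d)$ is conjectured (Floyd and Warmuth, 1995).

Attias, Hanneke and Ramaswami (2025) reduce multiclass and real-valued compression to the binary case. When there are infinitely many labels, their reductions turn a finite sample into an infinite one, which led them to define *infinitized* schemes. They proved that finite Littlestone dimension is sufficient for such a scheme, and gave examples showing that the familiar parameters do not characterize the property:

- Thresholds on $\mathbb R$ have VC dimension one and no infinitized scheme.
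- Thresholds on $\mathbb N$ have one, although their Littlestone dimension is infinite.
- A third class has one although it has an infinite Littlestone tree.

They left the characterization as an open problem.

We show that the problem separates into two parts. One is ordinary compression, which determines the size. The other is a qualitative learnability condition with no numerical parameter. When both hold, infinite samples cost only an additive constant more than finite ones.

### 1.1 Our Results

Let $\mathcal C\subseteq\mathcal Y^{\mathcal X}$, with $\mathcal Y$ countable, have a compression scheme of size $k$ for finite samples.

**Countable classes (Section 3)**

- If $\mathcal C$ is countable, it has an infinitized scheme of size $k+2$, on any domain (Theorem 3.2).
- On a countable domain, a binary class has an infinitized scheme if and only if it is countable and has finite VC dimension (Corollary 3.3).

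**General classes (Section 4)**

- If $|\mathcal X|\le\aleph_n$ for a finite $n$, then $\mathcal C$ has an infinitized scheme if and only if it is *eventually learnable*, meaning that some online learner makes finitely many mistakes on each sequence labeled by a concept. Size $k+n+2$ then suffices (Theorem 4.4).
- For classes of finite star number, the equivalence holds on domains of any cardinality (Theorem 4.6).

**Analytic classes (Section 5)**

- For analytic classes, which include all Borel-parametrized ones, eventual learnability is equivalent to having no fully realized Littlestone tree. It is also equivalent to having countably many restrictions to each countable set (Theorem 5.3).
- If $2^{\aleph_0}<\aleph_\omega$, this gives a combinatorial characterization of the analytic binary classes with infinitized schemes (Theorem 5.4).
- Without analyticity, both criteria can fail at VC dimension one (Theorem 5.5).

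We do not settle the problem for arbitrary classes on domains of cardinality at least $\aleph_\omega$. For this reason, Theorem 5.4 has a hypothesis on the continuum, which is implied by the continuum hypothesis. Every theorem below is proved in ZFC as stated.

### 1.2 Other Related Work

Bousquet et al. (2021) characterized learning with finitely many mistakes by the absence of an infinite Littlestone tree. There, each finite prefix of the data must be realizable. Here one concept must realize the whole sequence, which makes learning easier. This weaker criterion goes back to inductive inference (Gold, 1967; Blum and Blum, 1975), and Lu (2024) gave a necessary condition for it in terms of trees. Our proof of Theorem 5.3 combines the ordinal ranks of Bousquet et al. with the classical unfolding of the perfect set game (Kechris, 1995, Section 21).

Encoding a hypothesis by the mistakes of an online learner is standard (Floyd and Warmuth, 1995), and Attias et al. (2025) use it for Littlestone classes. Refuting an improper hypothesis on a finite certificate is familiar from query learning (see Chase and Freitag, 2020). Lemma 4.3 is essentially due to Kuratowski (1951). Ben-David et al. (2019) brought that argument, and the hypothesis $2^{\aleph_0}<\aleph_\omega$, into learning theory through monotone compression. The compactness theorem of Ben-David and Litman (1998) passes from finite to infinite *domains*, but applies only to finite samples.

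## 2 Preliminaries

Throughout, $\mathcal Y$ is finite or countably infinite, and $\mathcal C\subseteq\mathcal Y^{\mathcal X}$ is nonempty. A *sample* is a set $S\subseteq\mathcal X\times\mathcal Y$ of any cardinality. A function $h$ is *consistent* with $S$ if $h(x)=y$ for all $(x,y)\in S$. The sample is *realizable* if a single $c\in\mathcal C$ is consistent with it. We write $\mathcal C|_A$ for the set of restrictions of concepts to $A\subseteq\mathcal X$.

The *closure* $\overline{\mathcal C}$ consists of the functions $h\in\mathcal Y^{\mathcal X}$ that agree with some concept on each finite set. A finite sample consistent with a member of $\overline{\mathcal C}$ is realizable.

**Definition 2.1 (Compression Schemes).** Fix a reconstruction function $\rho:(\mathcal X\times\mathcal Y)^*\times\{0,1\}^*\to\mathcal Y^{\mathcal X}$. A *valid message* for $S$ is a pair $(T,b)$, where $T$ is a finite sequence of elements of $S$ and $b$ is a finite bitstring, such that $\rho(T,b)$ is consistent with $S$. Its size is $|T|+|b|$. We call $\rho$

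- a *scheme of size $k$* if every finite realizable sample has a valid message of size at most $k$;
- an *infinitized scheme of size $k$* if every realizable sample has a valid message of size at most $k$;
- a *finitary scheme* if every realizable sample has a valid message, with no uniform bound on its size.

The compression function selects a shortest valid message. An infinitized scheme always means one of some finite size. As in Attias et al. (2025), $T$ is ordered and may contain repetitions. The empty sample can always be sent as the empty message, so our constructions assume $S\neq\varnothing$. Our necessity proofs use only countable samples, and our constructions handle samples of any cardinality.

**Definition 2.2 (Eventual Learnability).** The class $\mathcal C$ is *eventually learnable* if there is a map $\mathcal A:(\mathcal X\times\mathcal Y)^*\to\mathcal Y^{\mathcal X}$ such that, for every $c\in\mathcal C$ and every sequence $x_1,x_2,\ldots\in\mathcal X$,
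$$\mathcal A\big((x_1,c(x_1)),\ldots,(x_{t-1},c(x_{t-1}))\big)(x_t)=c(x_t)$$
for all but finitely many $t$.

The number of mistakes may depend on both the concept and the sequence. We use the following result only as a black box.

**Theorem 2.3 (Cai et al., 2026).** Every binary class of VC dimension $d<\infty$ has a scheme of size $O(d^2\log^2d)$, where $\log d$ stands for $\log_2\max\{d,2\}$.

Conversely, a binary class with a scheme of size $k$ has finite VC dimension. Indeed, the $2^m$ labelings of a shattered set of size $m$ need distinct messages, and at most $(2m+1)^k2^{k+1}$ are available.

## 3 Compression for Countable Classes

A concept in a countable class can be named by its index, but the index is unbounded. We use two observations. First, the reconstruction needs only an upper bound on the index, since the finite-sample scheme can do the rest. Second, two points of an infinite sample can express an arbitrarily large integer, unless the sample is essentially finite.

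**Lemma 3.1 (Compression Against a Countable List).** Suppose $\mathcal C$ has a scheme of size $k$, and let $\mathcal H\subseteq\overline{\mathcal C}$ be countable and nonempty. There is a reconstruction function $\rho_{\mathcal H}$ for which every sample consistent with some member of $\mathcal H$ has a valid message of size at most $k+2$.

**Proof.** Let $\rho$ be the given scheme, and list $\mathcal H$ as $h_0,h_1,\ldots$, allowing repetitions. For $N\in\mathbb N\cup\{\infty\}$, write $x\sim_Nx'$ if
$$h_i(x)=h_{i'}(x)\iff h_i(x')=h_{i'}(x')\qquad\text{for all }i,i'<N.$$
These equivalence relations become finer as $N$ grows, and $\sim_N$ has finitely many classes when $N$ is finite. Fix a representative of each class, and let $r_N(x)$ be the representative of the class of $x$. By the definition of $\sim_N$, the rule
$$\varphi_{N,x}\big(h_i(x)\big)=h_i\big(r_N(x)\big),\qquad i<N,$$
defines a bijection from $\{h_i(x):i<N\}$ to $\{h_i(r_N(x)):i<N\}$. Finally, set
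$$N(u,v)=\sup\{N\in\mathbb N:u\sim_Nv\}.$$
This is infinite exactly when $u\sim_\infty v$.

**Compression:** Let $S$ be consistent with $h_j$, and let $D$ be the set of its points. We claim that there are $u,v\in D$ such that $N=N(u,v)$ exceeds $j$ and $D$ meets only finitely many $\sim_N$-classes.

If $D$ meets finitely many $\sim_\infty$-classes, take $u=v$. Otherwise, since $\sim_{j+1}$ has finitely many classes, there are $u,v\in D$ with $u\sim_{j+1}v$ and $u\not\sim_\infty v$. Then $j<N(u,v)<\infty$, which proves the claim.

For this $N$, let
$$S^*=\big\{\big(r_N(x),\varphi_{N,x}(y)\big):(x,y)\in S\big\}=\big\{\big(r_N(x),h_j(r_N(x))\big):x\in D\big\}.$$
This sample is finite and consistent with $h_j\in\overline{\mathcal C}$, so it is realizable. Let $(T^*,b)$ be a valid message for $S^*$ under $\rho$, of size at most $k$. Replace each entry of $T^*$ by an example of $S$ that maps to it. Send the examples of $S$ at $u$ and $v$, followed by these replacements, together with $b$.

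**Reconstruction:** The first two examples determine $N$. Applying $(x,y)\mapsto(r_N(x),\varphi_{N,x}(y))$ to the others recovers $T^*$. Let $g=\rho(T^*,b)$ and output
$$x\mapsto\varphi_{N,x}^{-1}\big(g(r_N(x))\big),$$
using a default label wherever this is undefined. If $(x,y)\in S$, then $g(r_N(x))=\varphi_{N,x}(y)$, so the output at $x$ is $y$. ∎

Taking $\mathcal H=\mathcal C$ gives the first reduction.

**Theorem 3.2 (Reducing Infinitized to Finite Compression, Countable Classes).** A countable class with a scheme of size $k$ has an infinitized scheme of size $k+2$.

For example, halfspaces in $\mathbb R^d$ with rational coefficients have an infinitized scheme of size $O(d)$, although they have an infinite Littlestone tree.

**Corollary 3.3 (Countable Domains).** A binary class on a countable domain has an infinitized scheme if and only if it is countable and has finite VC dimension.

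**Proof.** Sufficiency follows from Theorems 2.3 and 3.2. For necessity, the graph of each concept is a realizable sample, and distinct concepts need distinct messages. There are only countably many messages. Finiteness of the VC dimension was noted in Section 2. ∎

## 4 Compression for General Classes

For an uncountable class, we use a bounded number of examples to name a countable list, and then apply Lemma 3.1. We begin with the necessary condition.

**Lemma 4.1 (Compression Implies Eventual Learnability).** A class with a finitary scheme is eventually learnable.

**Proof.** Let $\rho$ be a finitary scheme. A *code* is a finite sequence of positive integers $(i_1,\ldots,i_m)$ together with a bitstring $b$. Fix an enumeration of all codes. Given examples $z_1,\ldots,z_{t-1}$, call a code *alive* if all its integers are less than $t$ and its hypothesis $\rho((z_{i_1},\ldots,z_{i_m}),b)$ is consistent with $z_1,\ldots,z_{t-1}$. The learner uses the hypothesis of the first alive code, or a default hypothesis if there is none.

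Suppose $z_1,z_2,\ldots$ is labeled by a concept. The sample $\{z_1,z_2,\ldots\}$ has a valid message, so some code, say the $J$th, is alive at all times from some $t_0$ onward. After $t_0$, the learner uses only the first $J$ codes. A code whose hypothesis makes a mistake is never alive again. Hence there are fewer than $J$ mistakes after $t_0$. ∎

In the other direction, the mistakes of a learner determine a consistent hypothesis. To use Lemma 3.1, we need this hypothesis to lie in $\overline{\mathcal C}$. We arrange this by also giving the learner counterexamples from outside the sample, which can be described by integers.

**Lemma 4.2 (Lists from a Learner).** Suppose $\mathcal C$ is eventually learnable. One can assign to every set $Q\subseteq\mathcal X\times\mathcal Y$ a countable nonempty set $L(Q)\subseteq\overline{\mathcal C}$ with the following property. For every realizable sample $P$, there are a finite $P_0\subseteq P$ and a function $h$ consistent with $P$ such that
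$$h\in L(Q)\qquad\text{whenever }P_0\subseteq Q\subseteq P.$$

**Proof.** Let $\mathcal A$ be a learner as in Definition 2.2. Fix a well-ordering of $\mathcal X\times\mathcal Y$. For each $h\notin\overline{\mathcal C}$, fix a finite set $W(h)$ on which no concept agrees with $h$.

Given $Q$, start with the empty sequence $\sigma$ and allow the following steps, where $h=\mathcal A(\sigma)$.

1. If $h\notin\overline{\mathcal C}$, append any element of $W(h)\times\mathcal Y$.
2. If $h\in\overline{\mathcal C}$ and $h$ errs on $Q$, append the least example of $Q$ on which it errs.

Each step has countably many outcomes, so countably many finite sequences are reachable. Let $L(Q)$ consist of one fixed concept and all functions $\mathcal A(\sigma)\in\overline{\mathcal C}$ with $\sigma$ reachable.

Now let $c\in\mathcal C$ be consistent with $P$. Run these steps with $Q=P$. In step 1, always append $(w,c(w))$ for some $w\in W(h)$ with $h(w)\ne c(w)$. Every appended example is labeled by $c$ and is a mistake of $\mathcal A$, so the run is finite. Its last hypothesis $h$ belongs to $\overline{\mathcal C}$ and is consistent with $P$.

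Let $P_0$ be the set of examples appended in step 2. If $P_0\subseteq Q\subseteq P$, then the least error in $P$ chosen at any such step is also the least error in $Q$. The same run is therefore allowed for $Q$, and $h\in L(Q)$. ∎

In particular, sending $P_0$ and the index of $h$ in a fixed enumeration of $L(P_0)$ is a finitary scheme. Thus, on every domain, *eventual learnability is equivalent to having a finitary scheme*. It remains to bound the size.

**Lemma 4.3 (after Kuratowski, 1951).** Suppose $|\mathcal X|\le\aleph_n$, where $n\geq0$ is finite. There is a map $F$ from $\mathcal X^n$ to the countable subsets of $\mathcal X$ such that every nonempty finite $E\subseteq\mathcal X$ satisfies $E\subseteq F(a)$ for some $a\in E^n$.

**Proof.** For $n=0$, map the empty tuple to $\mathcal X$. For $n\ge1$, well-order $\mathcal X$ so that each set $\mathcal X_u=\{x:x\le u\}$ has cardinality at most $\aleph_{n-1}$. Let $F_u$ be the map for $\mathcal X_u$ given by induction. Set $F(u,a')=F_u(a')$ when $a'\in\mathcal X_u^{n-1}$, and $F(u,a')=\varnothing$ otherwise. Given $E$, take $u=\max E$ and apply the induction hypothesis to $E\subseteq\mathcal X_u$. ∎

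**Theorem 4.4 (Reducing Infinitized to Finite Compression).** Suppose $|\mathcal X|\le\aleph_n$, where $n$ is finite. Then $\mathcal C$ has an infinitized scheme if and only if it has a scheme of some finite size $k$ and is eventually learnable. In that case, it has an infinitized scheme of size $k+n+2$.

**Proof.** An infinitized scheme is both a scheme for finite samples and a finitary scheme, so necessity follows from Lemma 4.1.

For sufficiency, take $L$ and $F$ from Lemmas 4.2 and 4.3. For $a\in\mathcal X^n$, define
$$\mathcal H_a=\bigcup\big\{L(Q):Q\subseteq F(a)\times\mathcal Y\text{ is finite}\big\}.$$
This is a countable nonempty subset of $\overline{\mathcal C}$.

**Compression:** Given a realizable $S$, apply Lemma 4.2 with $P=S$. It gives a nonempty finite $Q\subseteq S$ and an $h\in L(Q)$ consistent with $S$. By Lemma 4.3, there is a tuple $a$ of $n$ points of $Q$ with $Q\subseteq F(a)\times\mathcal Y$. Hence $h\in\mathcal H_a$. Send the $n$ examples at these points, followed by the message for $S$ that Lemma 3.1 provides for $\mathcal H_a$.

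**Reconstruction:** Read $a$ from the first $n$ examples, and apply $\rho_{\mathcal H_a}$ to the rest of the message. ∎

**Corollary 4.5 (Binary Classes).** A binary class on a domain of cardinality at most $\aleph_n$ has an infinitized scheme if and only if its VC dimension $d$ is finite and it is eventually learnable. Size $O(d^2\log^2d)+n+2$ then suffices.

This follows from Theorems 2.3 and 4.4. The reduction places no condition on the finite-sample scheme, so any better bound transfers unchanged. In particular, the sample compression conjecture would give size $O(d)+n+2$.

### 4.1 Additional Assumption: Finite Star Number

Let $s(\mathcal C)$ be the least $s$ such that every finite realizable sample has a subsample of size at most $s$ consistent with exactly the same concepts. For binary classes, this is the star number (Hanneke and Yang, 2015). If $s(\mathcal C)$ is finite, then $\mathcal C$ has a scheme of size $s(\mathcal C)$: keep such a subsample and output any concept consistent with it. For these classes, no assumption on the domain is needed.

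**Theorem 4.6 (Arbitrary Domains, Finite Star Number).** Suppose $s=s(\mathcal C)<\infty$. Then $\mathcal C$ has an infinitized scheme if and only if it is eventually learnable. In that case, size $2s+2$ suffices.

**Proof.** Necessity is Lemma 4.1. For a finite sample $T$, let $\operatorname{cl}(T)$ be the set of examples on which every concept consistent with $T$ is correct. Note that $\operatorname{cl}$ is monotone.

**Compression:** Given a realizable $S$, let $P$ be the union of $\operatorname{cl}(T)$ over all finite $T\subseteq S$. Then $S\subseteq P$, and every concept consistent with $S$ is consistent with $P$. Take $P_0$ and $h$ from Lemma 4.2.

By monotonicity, $P_0\subseteq\operatorname{cl}(T')$ for some finite $T'\subseteq S$. By the definition of $s$, there is a sequence $T$ of exactly $s$ examples of $S$, padded if necessary, with $\operatorname{cl}(T')\subseteq\operatorname{cl}(T)$. Thus $P_0\subseteq\operatorname{cl}(T)\subseteq P$, and so $h\in L(\operatorname{cl}(T))$. Send $T$, followed by the message of size at most $s+2$ that Lemma 3.1 provides for this list.

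**Reconstruction:** Read $T$, and apply $\rho_{L(\operatorname{cl}(T))}$ to the rest of the message. ∎

**Open Problem 4.7.** Does every eventually learnable class of finite VC dimension have an infinitized scheme, on a domain of any cardinality? Can its size be bounded in terms of the VC dimension alone?

## 5 Compression for Analytic Classes

We now replace eventual learnability by a combinatorial condition, for classes with a measurable parametrization. Let $\mathcal N=\mathbb N^{\mathbb N}$, with the product topology. A subset of $\mathcal N$ is *analytic* if it is the projection of a closed subset of $\mathcal N\times\mathcal N$. Every Borel set is analytic, and every nonempty Polish space is a continuous image of $\mathcal N$ (Kechris, 1995).

**Definition 5.1 (Analytic Class).** The class $\mathcal C$ is *analytic* if it can be written as $\{c_\theta:\theta\in\mathcal N\}$ so that $\{\theta:c_\theta(x)=y\}$ is analytic for every $(x,y)$.

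In particular, a class is analytic if it is parametrized by a Polish space, such as $\mathbb R^p$, and $\theta\mapsto c_\theta(x)$ is Borel for each $x$. No structure on $\mathcal X$ is required.

**Definition 5.2 (Fully Realized Tree).** A *fully realized tree* for $\mathcal C$ assigns to each $u\in\{0,1\}^*$ a point $x_u$ and two distinct labels $y_{u0},y_{u1}$, such that for every infinite branch $\beta\in\{0,1\}^{\mathbb N}$ the sample
$$\big\{(x_{\beta|t},\,y_{\beta|(t+1)}):t\ge0\big\}$$
is realizable. Here $\beta|t$ is the prefix of $\beta$ of length $t$.

An ordinary infinite Littlestone tree requires this only for finite paths.

**Theorem 5.3 (Dichotomy for Analytic Classes).** For an analytic class $\mathcal C$, the following are equivalent.

1. $\mathcal C$ is eventually learnable.
2. $\mathcal C$ has a finitary scheme.
3. $\mathcal C|_A$ is countable for every countable $A\subseteq\mathcal X$.
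4. $\mathcal C$ has no fully realized tree.

**Proof.** We proved that (1) and (2) are equivalent in Section 4.

For (2) ⇒ (3), distinct members of $\mathcal C|_A$ need distinct messages, and only countably many messages use points of $A$.

For (3) ⇒ (4), a fully realized tree has countably many points, and concepts realizing distinct branches have distinct restrictions to them.

It remains to prove (4) ⇒ (2). For each example $z=(x,y)$, fix a closed set $F_z\subseteq\mathcal N\times\mathcal N$ such that
$$c_\theta(x)=y\iff(\theta,\omega)\in F_z\text{ for some }\omega.$$
A *position* of length $t$ is a tuple
$$p=(z_1,\ldots,z_t;\ v,w_1,\ldots,w_t),\qquad v,w_1,\ldots,w_t\in\mathbb N^t,$$
for which there exist $\theta$ extending $v$ and $\omega_i$ extending $w_i$ with $(\theta,\omega_i)\in F_{z_i}$ for all $i\le t$. There is one position $p_\varnothing$ of length zero. A *$z$-extension* of $p$ is a position of length $t+1$ whose examples are $z_1,\ldots,z_t,z$ and whose first $t+1$ integer strings extend $v,w_1,\ldots,w_t$, respectively.

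Say that $p$ *splits in* a set $\mathcal G$ of positions if, for some $x$ and some $y\ne y'$, it has both an $(x,y)$-extension and an $(x,y')$-extension in $\mathcal G$. Let $\mathcal G_0$ be the set of all positions, let
$$\mathcal G_{\alpha+1}=\{p\in\mathcal G_\alpha:p\text{ splits in }\mathcal G_\alpha\},$$
and take intersections at limit ordinals. This decreasing sequence is eventually equal to a set $\mathcal G_\infty$, every member of which splits in $\mathcal G_\infty$.

We claim that $p_\varnothing\notin\mathcal G_\infty$. Otherwise, repeated splitting gives an infinite binary tree of positions, with a point at each node and distinct labels on its two edges. Fix an infinite branch, with examples $z_1,z_2,\ldots$. Along this branch, the strings $v$ are the prefixes of some $\theta\in\mathcal N$, and for each $i$ the strings $w_i$ are prefixes of some $\omega_i\in\mathcal N$. For every $t\ge i$, the set $F_{z_i}$ contains a pair that agrees with $(\theta,\omega_i)$ in the first $t$ coordinates. Since $F_{z_i}$ is closed, it contains $(\theta,\omega_i)$. Hence $c_\theta$ is consistent with the whole branch. The tree is therefore fully realized, contrary to (4).

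For $p\notin\mathcal G_\infty$, define its *rank* to be the unique $\alpha$ with $p\in\mathcal G_\alpha\setminus\mathcal G_{\alpha+1}$. Since $p$ does not split in $\mathcal G_\alpha$, for each $x$ there is at most one $y$ such that $p$ has an $(x,y)$-extension in $\mathcal G_\alpha$. Let $h_p(x)$ be that label, or a default label if there is none. Consequently, if $h_p$ errs on $z$, then every $z$-extension of $p$ has rank less than $\alpha$.

**Compression:** Let $c_\theta$ be consistent with $S$. For each $z\in S$, fix $\omega_z$ with $(\theta,\omega_z)\in F_z$. Start at $p=p_\varnothing$. While $h_p$ errs on some $z\in S$, move to the $z$-extension of $p$ whose strings are the prefixes of $\theta$ and of the corresponding $\omega_{z_i}$. The rank decreases at every step, so this stops at a position $p$ with $h_p$ consistent with $S$. Send the examples of $p$, and a binary encoding of its integer strings.

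**Reconstruction:** Recover $p$ and output $h_p$. ∎

Combining the dichotomy with the reduction gives the characterization.

**Theorem 5.4 (Characterization of Infinitized Compression).** Assume $2^{\aleph_0}\le\aleph_n$ for some finite $n$. For an analytic binary class $\mathcal C$ of VC dimension $d$, on any domain, the following are equivalent.

1. $\mathcal C$ has an infinitized scheme.
2. $d<\infty$, and $\mathcal C$ has no fully realized tree.
3. $d<\infty$, and $\mathcal C|_A$ is countable for every countable $A\subseteq\mathcal X$.

When these hold, any scheme of size $k$ yields an infinitized scheme of size $k+n+2$. In particular, size $O(d^2\log^2d)+n+2$ suffices.

**Proof.** By Theorem 5.3, conditions (2) and (3) are equivalent and follow from (1). Assume them, and take a scheme of size $k$, which exists by Theorem 2.3.

Call two points equivalent if every concept gives them the same label. The equivalence class of $x$ is determined by the analytic set $\{\theta:c_\theta(x)=1\}$. There are only $2^{\aleph_0}$ analytic sets, so a set $\mathcal X_0$ of representatives has cardinality at most $\aleph_n$.

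The class $\mathcal C|_{\mathcal X_0}$ is analytic, satisfies (3), and has a scheme of size $k$. By Theorems 5.3 and 4.4, it has an infinitized scheme of size $k+n+2$. To compress a sample over $\mathcal X$, replace its points by their representatives, compress, and send an original example for each retained one. The reconstruction maps these back to their representatives, reconstructs, and predicts at $x$ the label obtained for the representative of $x$. ∎

This accounts for the examples of Attias et al. (2025). Their two compressible examples are countable. Thresholds on $\mathbb R$ have a fully realized tree, because every nested sequence of nonempty closed bounded intervals contains a threshold. Thresholds with rational cut points realize the same finite samples, but they have no fully realized tree and they are compressible.

### 5.1 Negative Result for Non-Analytic Classes

The criteria in Theorem 5.4 examine only countably many points at a time. The next theorem shows that this is not enough in general. We use Fodor's pressing-down lemma in the following form: if $\gamma(\delta)<\delta$ for every countable limit ordinal $\delta$, then $\gamma$ is constant on an uncountable set (Jech, 2003, Theorem 8.7).

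**Theorem 5.5 (Countable Restrictions Do Not Suffice).** There is a binary class $\mathcal C$ of VC dimension one, on a domain of cardinality $\aleph_1$, with the following properties.

1. For every countable $A$, the class $\mathcal C|_A$ is countable and has an infinitized scheme of size $3$. In particular, $\mathcal C$ has no fully realized tree.
2. $\mathcal C$ has no finitary scheme, and hence no infinitized scheme.

**Proof.** For an ordinal $\gamma$, let $\gamma^{<\omega}$ be the set of finite sequences of ordinals below $\gamma$. Take $\mathcal X=\omega_1^{<\omega}$. For each countable limit ordinal $\delta$, fix an increasing sequence $\eta_\delta$ of length $\omega$ with supremum $\delta$. Let $c_\delta$ be the indicator of the set of finite prefixes of $\eta_\delta$, and let $\mathcal C$ consist of these concepts.

Two incomparable sequences cannot both be labeled $1$. If one sequence is a prefix of another, the longer cannot be labeled $1$ while the shorter is labeled $0$. Thus the VC dimension is one. There is a scheme of size $1$: keep the longest positive example and output the indicator of its prefixes, or output the zero function if there is no positive example.

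For (1), choose $\gamma<\omega_1$ with $A\subseteq\gamma^{<\omega}$. There are countably many $\delta\le\gamma$. For $\delta>\gamma$, the restriction of $c_\delta$ to $\gamma^{<\omega}$ is the indicator of the prefixes of a single element of this countable set. Hence $\mathcal C|_A$ is countable, and Theorem 3.2 applies.

For (2), suppose there is a finitary scheme. Let $S_\delta$ be the countable set $\delta^{<\omega}$ labeled by $c_\delta$, and fix a valid message for it. The message mentions finitely many ordinals below $\delta$, so its points lie in $\gamma(\delta)^{<\omega}$ for some $\gamma(\delta)<\delta$. By the pressing-down lemma, $\gamma(\delta)$ takes one value $\gamma$ for uncountably many $\delta$.

Only countably many messages use points of $\gamma^{<\omega}$, so some $\delta<\delta'$ have the same message. Then $c_\delta$ and $c_{\delta'}$ agree on $\delta^{<\omega}$. This is impossible, since $c_\delta$ has infinitely many ones there and $c_{\delta'}$ has finitely many. ∎
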